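# Learning Globally Optimal Power Allocations in Fading Interference Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power allocation policies for fading interference networks are commonly learned with primal-dual gradient methods. Since rates are not concave in the powers, existing theory either stops at stationary points or assumes that the Lagrangian can be maximized globally. We prove that gradient training can reach the global optimum on its own. We first show that every optimal power allocation can be continued, through globally optimal allocations, to a channel without interference. We then show that this property rules out spurious stationary policies, although individual channels have spurious local optima. As a consequence, a regularized model-free primal-dual method with an analytic radial basis parameterization converges in value to the global optimum, almost surely and from every initialization. The result covers any number of links, concave utilities, convex constraints on ergodic rates and powers, and the standard fading laws. The regularization error can be made arbitrarily small. Residual networks grown by gradient steps also reach the optimum to any prescribed accuracy.

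## I. Introduction

Under fading, a wireless system faces a continuum of allocation problems, one for each channel state $z$. A policy assigns powers $p(z)$ to each state, and the design goal is to maximize a utility of the average performance $\mathbb E[f(p(z),z)]$ under constraints on that average. In interference networks $f$ is not concave in $p$, and maximizing the sum rate for a single state is NP-hard [2]. Local methods such as WMMSE [3] return stationary points, while global methods search each state by branch and bound [4].

Having a continuum of states is known to remove the duality gap [2], [5]. Eisen, Zhang, Chamon, Lee and Ribeiro [1] showed that the dual value remains nearly optimal when the policy is replaced by a near-universal learning model. They proposed to train that model with a model-free primal-dual method, and noted that only a stationary point could be expected from it.

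Later work has bounded the error due to model-free smoothing [6] and has obtained generalization and feasibility guarantees [7]–[10]. These latter guarantees presuppose a global, or nearly global, optimizer of the Lagrangian. For interference networks, finding that optimizer is the hard part. Song et al. [11], in the closest earlier study of this issue, exhibit a suboptimal local optimum of unsupervised training with two links and two channel samples. Their convergence guarantee for unsupervised training is stationarity. General results do not fill the gap. Global convergence theorems for wide networks use a loss that is convex in the network output [12], [13]. Those for policy gradient use a benign problem in each state, as with a softmax over the whole action set [14], [15].

This paper shows that the continuum of states also removes spurious local optima. Suppose a policy follows the global maximizer in one region of channels and an inferior local maximizer in an adjacent region. No small change of the powers helps at any single channel. Moving the border between the regions does help, and to first order. In this way optimality can spread from channels where the problem is easy, provided that it has a route to follow. Our first contribution is that the route exists.

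**(C1)** Every global maximizer of the barrier-regularized weighted sum rate can be continued, through unique and nondegenerate global maximizers, to a channel without interference (Theorem 1).

The second contribution turns the picture of moving borders into an inequality valid for arbitrary policies, however fast they oscillate.

**(C2)** Up to any tolerance, the global optimality gap of a policy is at most its largest directional derivative along finitely many fixed deformations of its input and output (Theorem 2).

To use this inequality, training must be able to carry out these deformations. Near-universality does not ensure this (Example 2). We give two parameterizations that do.

**(C3)** With an analytic radial basis parameterization, a model-free primal-dual method attains the global optimum in the limit, almost surely and from every initialization. The guarantee is for the last iterate, which is a deterministic policy (Theorem 3).

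**(C4)** A residual network grown by $k$ gradient steps has optimality gap at most $\delta+O(1/k)$, where $\delta$ can be made arbitrarily small by widening the layers (Theorem 4).

Several ideas come from elsewhere. Deformations of the input are the inner variations of the calculus of variations, and we combine them with the envelope theorem. The spreading of a better solution from a seed is familiar from bistable fronts [16] and spatially coupled codes [17]. Escape from local optima through a varying parameter is studied in [18], and tangent lower bounds on rates are standard in power control [19]. None of these results is used in the proofs.

## II. Optimal Resource Allocation in Interference Networks

Let $z\in\mathbb R^n$ be the channel state, with density $\pi$. Let $p\in[0,1]^m$ be the allocation and $f(p,z)\in\mathbb R^d$ the resulting performance. Following [1], consider

$$
P^*=\sup_{p(\cdot),\,x}\ g_0(x)\quad\text{s.t.}\quad x\le \mathbb E[f(p(z),z)],\quad x\in\mathcal X. \tag{1}
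$$

The supremum is over all measurable policies. The set $\mathcal X$ is compact and convex and includes any concave utility constraints. The utility $g_0$ is concave and continuous on $\mathcal X$, and (1) is feasible. We write $|\cdot|$ for the Euclidean norm and $c,C$ for positive constants that may change from line to line.

**Assumption 1.** The density $\pi$ is smooth and positive on $\mathbb R^n$, and $|\nabla\log\pi(z)|\le Ce^{C|z|}$.

**Assumption 2.** The function $f$ is smooth on $[0,1]^m\times\mathbb R^n$. It and its first two derivatives are bounded by a continuous function $B(z)\ge1$ with $\mathbb E B^2<\infty$.

**Example 1 (Interference channel).** There are $m$ links. The gain from transmitter $j$ to receiver $i$, normalized by noise and peak power, is $h_{ij}=e^{z_{ij}}$, so that $n=m^2$. The $d=2m$ performance metrics are

$$
f_i=\log\Big(1+\frac{h_{ii}p_i}{1+\sum_{j\ne i}h_{ij}p_j}\Big),\qquad f_{m+i}=-p_i. \tag{2}
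$$

The set $\mathcal X$ can impose minimum rates and individual or total average power budgets. Assumption 2 holds with $B=C(1+\sum h_{ij}^2)$ when the gains have finite fourth moments. Both assumptions hold for independent Rayleigh, Rician, Nakagami or log-normal gains with arbitrary positive means. Interference need not be weak.

### A. Learning formulation

We write $p(z)=\sigma(u(z))$, where $\sigma$ is the componentwise logistic function. The policy $u$ belongs to the class $\mathcal U$ of Lipschitz maps $\mathbb R^n\to\mathbb R^m$ with $\mathbb E|u|<\infty$. No bound is placed on the Lipschitz constant. Set

$$F(u,z)=f(\sigma(u),z),\qquad y(u)=\mathbb E[F(u(z),z)].$$

Since $\sigma'$ and $\sigma''$ decay exponentially,

$$
(1+|u_i|)\Big(|\partial_{u_i}F|+|\partial_{u_i}D_zF|+(1+|u_j|)\,|\partial_{u_i}\partial_{u_j}F|\Big)\le CB(z). \tag{3}
$$

To keep the outputs from saturating we use a logarithmic barrier, as in [14]:

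$$
\rho(u)=-\sum_i\log\big(4p_i(1-p_i)\big)=2\sum_i\log\cosh(u_i/2). \tag{4}
$$

It satisfies $0\le\rho(u)\le u^T\nabla\rho(u)\le\|u\|_1\le\rho(u)+2m$.

Fix $\tau\in(0,1/4]$ and define the regularized Lagrangian

$$
\mathcal L(u,x,\lambda)=g_0(x)+\lambda^T(y(u)-x)+\tfrac\tau2|\lambda|^2-\tau\,\mathbb E\rho(u). \tag{5}
$$

Minimizing over $\lambda\ge0$ and maximizing over $x\in\mathcal X$ gives the learning objective

$$
J(u)=U(y(u))-\tau\,\mathbb E\rho(u),\qquad U(y)=\max_{x\in\mathcal X}\Big\{g_0(x)-\frac{|[x-y]_+|^2}{2\tau}\Big\}. \tag{6}
$$

With $G(\lambda)=\max_{x\in\mathcal X}\{g_0(x)-\lambda^Tx\}$, the minimax theorem gives

$$
U(y)=\min_{\lambda\ge0}\big\{\lambda^Ty+G(\lambda)+\tfrac\tau2|\lambda|^2\big\}. \tag{7}
$$

Thus $U$ is concave. Its gradient is the minimizer in (7) and is $1/\tau$-Lipschitz.

Let $J^*$ be the supremum of $J$ over all measurable $u$. Approaching $J^*$ solves (1) up to an error that vanishes with $\tau$.

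**Lemma 1.** *There is a constant $C_0$, independent of $\tau$, such that if $J(u)\ge J^*-\tau$, then some $x\in\mathcal X$ satisfies*

$$
g_0(x)\ge P^*-C_0\,\tau\log(1/\tau),\qquad |[x-y(u)]_+|\le C_0\sqrt\tau. \tag{8}
$$

*Proof:* See Appendix A.

From now on constants may depend on $\tau$. The next example shows the obstacle to maximizing $J$ by local methods.

**Example 2 (Lookup tables).** Consider two links and the sum rate. That is, take $g_0=x_1+x_2$ and $\mathcal X=[0,L]^2\times\{(-1,-1)\}$ with $L$ large, so that $U(y)=y_1+y_2+\tau$ for all attainable $y$.

At $h_{11}=3$, $h_{22}=1$, $h_{12}=h_{21}=10$, the allocation $(0,1)$ has sum rate $\log2$ and gradient $(3/11-5,\ 1/2)$. The allocation $(1,0)$ has sum rate $\log4$. The gradient signs, and a rate gap of $0.6$, persist for channels in a small ball $Q$ and powers in a small square at the corner $(0,1)$.

Now let the policy be a table, constant on each cell of a finite partition. For small $\tau$, the objective of each cell inside $Q$ has a local maximum in the interior of that square, and this local maximum is suboptimal by at least $1/2$. Hence the table has a local maximum whose gap is at least half the probability of the cells inside $Q$. Refining the partition makes the table arbitrarily expressive but does not remove this gap.

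## III. Optimization Landscape

For a multiplier $\lambda\ge0$, the problem associated with a single state is to maximize

$$
\Psi_\lambda(u,z)=\lambda^TF(u,z)-\tau\rho(u) \tag{9}
$$

over $u\in\mathbb R^m$. The barrier ensures that a maximizer exists.

### A. Continuation of global maximizers

**Definition 1.** A state $z$ is *regular* if $\Psi_\lambda(\cdot,z)$ has a unique maximizer $u^*(z)$ and its Hessian there is negative definite. A regular state is *easy* if

$$
(u^*(z)-u)^T\nabla_u\Psi_\lambda(u,z)>0\quad\text{for all }u\ne u^*(z). \tag{10}
$$

A state is *reachable* if a path of regular states joins it to an easy state. The function $f$ has the *continuation property* if the reachable states are dense in $\mathbb R^n$ for every $\lambda\ge0$.

An easy state has no spurious stationary points. A regular state may have any number of them.

**Theorem 1.** *The interference channel (2) has the continuation property for every number of links and every $\tau>0$.*

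*Proof:* See Appendix B.

The proof starts from an arbitrary channel and any of its global maximizers. It drives the cross gains to zero and the direct gains to infinity, while moving the maximizer towards peak power. These motions are balanced so that the price of interference is replaced exactly by the price of the barrier. Every competing allocation then loses ground along the whole path.

### B. Suboptimality of nearly stationary policies

A *deformation* is a triple $T=(\xi,v,w)$ of smooth functions on $\mathbb R^n$, with values in $\mathbb R^n$, $\mathbb R^m$ and $\mathbb R$ respectively. It acts on a policy by

$$
Tu=Du\,\xi+v+wu. \tag{11}
$$

This is the derivative at $t=0$ of $(1+tw(z))\,u(z+t\xi(z))+tv(z)$. Thus $\xi$ displaces the input, while $v$ and $w$ shift and scale the output. The derivative of $J$ in a direction $\phi$ is

$$
J'(u)[\phi]=\mathbb E\big[\nabla_u\Psi_\lambda(u(z),z)^T\phi(z)\big],\qquad\lambda=\nabla U(y(u)). \tag{12}
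$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 and the continuation property hold. For every $\delta>0$ there is a finite set $\mathcal T$ of deformations, each with $\xi$, $v$ and $w+1$ compactly supported, such that*

$$
J^*-J(u)\le\delta+\max_{T\in\mathcal T}J'(u)[Tu]\qquad\text{for every }u\in\mathcal U. \tag{13}
$$

*Proof:* See Appendix C.

The set $\mathcal T$ does not depend on the policy or on its Lipschitz constant. This matters because optimal policies are in general discontinuous, so trained policies must develop ever steeper transitions. By (13), any sequence of policies whose derivatives along each such deformation tend to zero is a maximizing sequence.

Some hypothesis like continuation is necessary. If $f$ does not depend on $z$, a constant policy at a spurious local maximum is stationary in every direction. Nonatomic fading, which suffices for a null duality gap, therefore does not suffice for (13).

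## IV. Model-Free Learning

We parameterize $u$ as a radial basis function network with the kernel

$$
\kappa(z,z')=(1+|z-z'|^2)^{-(n+1)/2}. \tag{14}
$$

Let $\mathcal H$ be the associated reproducing kernel Hilbert space of $\mathbb R^m$-valued functions. The Fourier transform of (14) is a multiple of $e^{-|\omega|}$. Hence $\mathcal H$ consists of the continuous $L^2$ functions for which the norm

$$\|u\|^2=c_n\int|\hat u(\omega)|^2e^{|\omega|}\,d\omega$$

is finite [20, Thm. 10.12]. These functions are Lipschitz and satisfy $\sup|u|\le\|u\|$, so $\mathcal H\subset\mathcal U$.

The learner knows $g_0$ and $\mathcal X$, but neither $f$ nor $\pi$. Each channel realization is probed once. Observations of $f$ may contain independent additive noise with zero mean and bounded variance.

**Algorithm 1 (Model-free primal-dual learning).** Choose $u_1\in\mathcal H$, $\lambda_1\ge0$ and step sizes $\gamma,\eta>0$. For $k=1,2,\dots$:

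1. Draw $k^4$ independent pairs $z\sim\pi$, $\epsilon\sim\mathcal N(0,I_m)$. For each pair, transmit with powers $\sigma(u_k(z)+\epsilon/k)$ and observe the performance $\hat f$. Write $\hat{\mathbb E}$ for the batch average and set $\hat y_k=\hat{\mathbb E}\hat f$.
2. Update

$$
x_{k+1}\in\arg\max_{x\in\mathcal X}\Big\{g_0(x)-\frac{|[\lambda_k+\eta(x-\hat y_k)]_+|^2}{2\eta(1+\eta\tau)}\Big\}, \tag{15}
$$

$$
\lambda_{k+1}=\frac{[\lambda_k+\eta(x_{k+1}-\hat y_k)]_+}{1+\eta\tau}, \tag{16}
$$

$$
u_{k+1}=u_k+\gamma\,\hat{\mathbb E}\Big[\big(k\,(\lambda_{k+1}^T\hat f)\,\epsilon-\tau\nabla\rho(u_k(z))\big)\,\kappa(z,\cdot)\Big]. \tag{17}
$$

This is a variant of the method in [1]. It applies to the regularized Lagrangian, takes a proximal step in $(x,\lambda)$, and uses growing batches. Equation (17) is a REINFORCE step with Gaussian exploration. If $u_1=0$, every iterate is a finite network.

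**Theorem 3.** *Suppose that Assumptions 1 and 2 and the continuation property hold. For every $\eta>0$ there is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$ and every initialization,*

$$J(u_k)\to J^*\quad\text{almost surely}.$$

*In particular, for the interference channel with any of the fading laws in Example 1, almost surely the policy $\sigma(u_k)$ satisfies (8) for all sufficiently large $k$.*

*Proof:* See Appendix D.

Exploration serves only to estimate gradients. The same proof applies with exact gradients, so the escape from local optima owes nothing to noise or annealing.

The choice of kernel is what makes Theorem 2 usable. The direction $Du\,\xi$ need not lie in $\mathcal H$. For the kernel (14), it can be approximated within $\varepsilon\|u\|$ by an element of norm $O(\log(1/\varepsilon))\,\|u\|$. Gradient ascent can just afford this logarithm, because $\sum 1/(k\log k)$ diverges.

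**Remark 1 (Fixed width).** Draw $\omega_1,\omega_2,\dots$ independently with density proportional to $e^{-|\omega|}$. Training the output weights of a network with hidden units $N^{-1/2}\cos(\omega_l^Tz)$ and $N^{-1/2}\sin(\omega_l^Tz)$, $l\le N$, amounts to replacing $\kappa$ by $N^{-1}\sum_l\cos(\omega_l^T(z-z'))$ [21]. Almost surely, this kernel converges to $\kappa$ pointwise and boundedly. Start from $u_1=0$ and use the same samples for all $N$. By induction on $k$, the iterates $u_k^{(N)}$ converge pointwise and boundedly to $u_k$. Hence $\lim_k\lim_NJ(u_k^{(N)})=J^*$ almost surely.

## V. Deep Neural Networks

A deep network can implement the deformations (11) directly, which yields a convergence rate. Fix a nonzero, nonnegative, smooth function $\varphi$ of compact support. Enumerate the units $\varphi((z-a)/r)$ with rational $a$ and rational $r>0$, and let $\Phi(z)\in\mathbb R^N$ collect the first $N$ of them. A residual block with weights $\theta=(A,W,c,c_0)$ transforms a policy into

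$$
(S_\theta u)(z)=\big(1+c_0+c^T\Phi(z)\big)\,u\big(z+A\Phi(z)\big)+W\Phi(z). \tag{18}
$$

The block is the identity at $\theta=0$. As in residual boosting [22], we repeatedly add a block with zero weights and take one exact gradient step on it:

$$
\theta_k=\gamma\,\nabla_\theta J(S_\theta u_k)\big|_{\theta=0},\qquad u_{k+1}=S_{\theta_k}u_k. \tag{19}
$$

This is the gradient of the Lagrangian (5) at the multiplier $\nabla U(y(u_k))$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 and the continuation property hold. Let $\delta>0$ and $u_0\in\mathcal U$. For every sufficiently large width $N$ there are $\gamma_0,C>0$ such that, for $\gamma\in(0,\gamma_0]$ and $k\ge1$,*

$$
J^*-J(u_k)\le\delta+\frac{C}{\gamma k}. \tag{20}
$$

*The required width and the constants depend on $u_0$ only through a lower bound on $J(u_0)$.*

*Proof:* See Appendix E.

The initial policy can be a network of any architecture, for instance one trained to imitate WMMSE. Gradient steps on the added blocks remove its suboptimality without labels.

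## VI. Conclusion

We have shown that gradient training can solve the nonconvex ergodic power allocation problem globally. Optimal allocations continue to interference-free channels, and a suitable parameterization carries optimality back along these paths.

The results have limits. We have not estimated the constants, and Theorem 3 gives no useful rate. Easy channels may be very rare, so no polynomial dependence on the number of links is claimed. The proof of Theorem 1 needs continuous powers and all $m^2$ gains to vary. It does not cover the on-off and common-receiver experiments of [1]. We also prove nothing about training all layers of a fixed fully connected network.

## Appendix A: Preliminary Lemmas

**Proof of Lemma 1.** Given a feasible pair $(p,x)$, replace $p$ by $\tau\mathbf 1+(1-2\tau)p$. This changes $\mathbb Ef$ by at most $C\tau$, and the barrier is then at most $m\log(1/\tau)$. Hence $J^*\ge P^*-C\tau\log(1/\tau)$, with $C$ independent of $\tau$.

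Let $x$ attain the maximum in (6) at $y(u)$. Since $\rho\ge0$,

$$
g_0(x)-\frac{|[x-y(u)]_+|^2}{2\tau}\ge J(u)\ge P^*-C\tau\log(1/\tau).
$$

Both claims follow because $g_0$ is bounded on $\mathcal X$. ∎

The terms regular and easy apply equally to any $\ell\in C^2([0,1]^m)$, through the function $\psi=\ell\circ\sigma-\tau\rho$. Both properties are stable.

**Lemma 2.** *If $\ell_0$ is regular, then every $\ell$ in a $C^2$ neighborhood of $\ell_0$ is regular, its maximizer $u^*$ depends continuously on $\ell$, and*

$$
\psi(u^*)-\psi(u)\ge c\min\{|u-u^*|^2,1\}. \tag{21}
$$

*If $\ell_0$ is easy, then on a possibly smaller neighborhood*

$$
\psi(u^*)-\psi(u)\le C\,(u^*-u)^T\nabla\psi(u), \tag{22}
$$

*so these functions are easy too. The constants are uniform in $\ell$ and $u$.*

*Proof.* As $\ell\to\ell_0$, the maximizers of $\psi$ stay bounded and converge to the maximizer $u_0^*$ for $\ell_0$. On a fixed small ball about $u_0^*$, the Hessian of $\psi$ lies between $-CI$ and $-cI$. This gives regularity and continuity.

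Consider the two quantities $\psi(u^*)-\psi(u)$ and $(u^*-u)^T\nabla\psi(u)$. On the small ball, both are comparable to $|u-u^*|^2$. Outside a large ball, both equal $\tau\|u\|_1+O(1)$, because $u_i\sigma'(u_i)$ is bounded. On the compact region in between, both are bounded, and the first is bounded away from zero for $\ell$ near $\ell_0$. So is the second if $\ell_0$ is easy. ∎

For a deformation, define

$$\|T\|_*=\sup_z\big\{|\operatorname{div}\xi|+(1+|\nabla\log\pi|)|\xi|+|v|+|w|\big\}.$$

**Lemma 3.** *For every $u\in\mathcal U$ and every $T$ with $\|T\|_*<\infty$,*

$$
|\mathbb E[D_uF\,Tu]|\le C\|T\|_*,\qquad |J'(u)[Tu]|\le C\|T\|_*\big(1+\mathbb E\rho(u)\big). \tag{23}
$$

*Proof.* Let $H$ be $\rho$ or a component of $F$. The field $H(u(z),z)\pi(z)\xi(z)$ is locally Lipschitz and integrable, and has integrable divergence. Its divergence therefore integrates to zero, which gives

$$
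\mathbb E[\nabla_uH^TDu\,\xi]=-\mathbb E\big[H\,(\operatorname{div}\xi+\xi^T\nabla\log\pi)+\xi^T\nabla_zH\big].
$$

The right side does not involve $Du$. Bound it, and the terms in $v$ and $w$, using Assumption 2, (3) and the inequalities after (4). Finally, $\nabla U(y(u))$ is bounded because $|y(u)|\le\mathbb EB$. ∎

## Appendix B: Proof of Theorem 1

Write $\lambda=(\alpha,\mu)$, where $\alpha$ weighs the rates and $\mu$ prices the powers. In the variable $p\in(0,1)^m$, and up to a constant, the objective (9) is

$$
\mathcal W_h(p)=\sum_i\alpha_if_i-\mu^Tp+\tau\sum_j\log\big(p_j(1-p_j)\big).
$$

Uniqueness and nondegeneracy of a maximizer are unaffected by the change of variables $p=\sigma(u)$.

**Step 1: Weak interference.** We claim that $h$ is reachable if

$$
\sum_i\alpha_i\sum_{j\ne i}h_{ij}^2<8\tau. \tag{24}
$$

Write $f_i=\log(1+\sum_jh_{ij}p_j)-\log(1+\sum_{j\ne i}h_{ij}p_j)$. The first term is concave, so the Hessian of $f_i$ is at most $(\sum_{j\ne i}h_{ij}^2)I$. The Hessian of the barrier term is at most $-8\tau I$. Thus $\mathcal W_h$ is strongly concave. It remains so when all cross gains are multiplied by $t\in[0,1]$.

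At $t=0$ the objective is a sum of strictly concave functions of one variable. Each partial derivative in $u$ then has the sign of $u_j^*-u_j$, so (10) holds. By Lemma 2 it also holds for small $t>0$. This proves the claim. It also settles the case $\alpha=0$, so assume $\alpha\ne0$.

**Step 2: The path.** Fix any positive gain matrix $h$ and any maximizer $p^1$ of $\mathcal W_h$. Define

$$
I_i=1+\sum_{j\ne i}h_{ij}p^1_j,\qquad S_i=\frac{h_{ii}p^1_i}{I_i},\qquad a_{ij}=\frac{h_{ij}p^1_j}{I_i}\quad(j\ne i).
$$

Put $a_i=\sum_{j\ne i}a_{ij}=1-1/I_i$. For $s\in(0,1]$, let $q_i=q_i(s)=S_i/(S_i+s)$, and define $p^s_j\in(0,1)$ by

$$
\mu_jp_j^s+\frac{\tau p_j^s}{1-p_j^s}=\tau+\alpha_jq_j-\sum_{i\ne j}\alpha_ia_{ij}\,sq_i. \tag{25}
$$

At $s=1$ this is the stationarity equation of $p^1$. The function $q_j$ strictly decreases in $s$ and $sq_i$ strictly increases. Since $\alpha\neq0$, the right side of (25) strictly decreases in $s$, and in particular it is positive on $(0,1]$. The left side is an increasing bijection from $(0,1)$ to $(0,\infty)$. Hence $p_j^s$ is well defined and continuous, and $p_j^s>p_j^1$ for $s<1$.

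Define the channels

$$
h^s_{ii}=\frac{S_i}{s(1-sa_i)p_i^s},\qquad h^s_{ij}=\frac{sa_{ij}}{(1-sa_i)p_j^s}\quad(j\ne i). \tag{26}
$$

Then $h^1=h$, and $h_{ij}^s\le sh_{ij}$ for $j\ne i$. Thus (24) holds for small $s$. It remains to show that $h^s$ is regular for every $s<1$. All these channels are then reachable, and they converge to $h$ as $s\to1$.

**Step 3: The objective in relative powers.** Write $p_j=p_j^sr_j$, where $0<r_j<1/p_j^s$. Set

$$
N_i=1+s\sum_{j\ne i}a_{ij}(r_j-1),\qquad M_i=q_ir_i+(1-q_i)N_i,\qquad o_j^s=\frac{p_j^s}{1-p_j^s}.
$$

These quantities are positive. Under $h^s$, the signal to interference plus noise ratio of link $i$ is $S_ir_i/(sN_i)$. Its rate at $p$ minus its rate at $p^s$ is therefore $\log(M_i/N_i)$.

Let $\Gamma_s(r)=\mathcal W_{h^s}(p)-\mathcal W_{h^s}(p^s)$. Expand each logarithm as $\log t=(t-1)-\beta(t)$, where $\beta(t)=t-1-\log t$. The linear terms are

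$$
\sum_i\alpha_iq_i(r_i-N_i)+\sum_j(\tau-\tau o_j^s-\mu_jp_j^s)(r_j-1),
$$

and they cancel by (25). What remains is

$$
\Gamma_s(r)=\sum_i\alpha_i\big[\beta(N_i)-\beta(M_i)\big]-\tau\sum_j\big[\beta(r_j)+\beta\big(1-o_j^s(r_j-1)\big)\big]. \tag{27}
$$

**Step 4: Monotonicity.** Fix $s<1$ and $r$ in the domain of $\Gamma_s$. The domains grow with $s$, so we can compare $\Gamma_s(r)$ with $\Gamma_1(r)$. Dropping the index $i$, we have

$$
s\,\partial_sq=-q(1-q),\qquad s\,\partial_sN=N-1,\qquad s\,\partial_sM=(1-q)(2N-M-1).
$$

Since $M\ge(1-q)N$, it follows that

$$
\begin{aligned}
s\,\partial_s\big[\beta(N)-\beta(M)\big]
&=\frac{(N-1)^2}{N}-\frac{1-q}{M}(M-1)(2N-M-1)\\
&\ge\frac{1-q}{M}\big[(N-1)^2-(M-1)(2N-M-1)\big]\\
&=\frac{1-q}{M}(N-M)^2\ \ge\ 0.
\end{aligned}
$$

For the barrier term, put $t=r_j-1>-1$. For $o\in[o_j^1,o_j^s]$,

$$
\partial_o\,\beta(1-ot)=\frac{ot^2}{1-ot}\ge\frac{o}{1+o}\,t^2\ge p_j^1t^2.
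$$

Combining the two estimates gives

$$
\Gamma_s(r)\le \Gamma_1(r)-\tau\sum_jp_j^1(o_j^s-o_j^1)(r_j-1)^2. \tag{28}
$$

Now $\Gamma_1\le0$ because $p^1$ is a global maximizer, and $o_j^s>o_j^1$ for every $j$. Since $\Gamma_s(\mathbf 1)=0$, the allocation $p^s$ is the unique maximizer of $\mathcal W_{h^s}$ and its Hessian is negative definite. ∎

## Appendix C: Proof of Theorem 2

First fix $\lambda\ge0$ and write $\Psi=\Psi_\lambda$. The function $V(z)=\max_u\Psi(u,z)$ is locally Lipschitz and satisfies $|V|\le|\lambda|B$. For a policy $u\in\mathcal U$, define its pointwise regret and gradient by

$$
R(z)=V(z)-\Psi(u(z),z)\ge0,\qquad g(z)=\nabla_u\Psi(u(z),z).
$$

All constants and deformations below are independent of the policy.

Call a nonnegative $\chi\in C_c^\infty(\mathbb R^n)$ *$\varepsilon$-controlled* if there is a compactly supported deformation $T$ with

$$
\int\chi R\,dz\le\varepsilon+\int g^T\,Tu\,dz\qquad\text{for all }u\in\mathcal U. \tag{29}
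$$

Such inequalities can be added. The last integral becomes an expectation on replacing $T$ by $T/\pi$, which is again smooth and compactly supported.

**Step 1: Transport from an easy state.** We show that if $z_0$ is reachable, then every $\chi$ supported close enough to $z_0$ is $0$-controlled.

By Lemma 2 and the implicit function theorem, the regular states form an open set $\Omega$ on which $u^*$ is smooth. For $z\in\Omega$ and $u\in\mathbb R^m$, let

$$
\mathcal E(u,z)=\nabla_z\Psi(u,z)-\nabla_z\Psi(u^*(z),z)+Du^*(z)^T\nabla_u\Psi(u,z),
$$

where $\nabla_z$ is the partial gradient in the second argument. This function vanishes at $u=u^*(z)$. So does its derivative in $u$, as one sees by differentiating $\nabla_u\Psi(u^*(z),z)=0$ in $z$. It is also bounded in $u$, locally uniformly in $z$. By Taylor's theorem and (21), on compact subsets of $\Omega$,

$$
|\mathcal E(u(z),z)|\le C\min\{|u(z)-u^*(z)|^2,1\}\le CR(z). \tag{30}
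$$

On $\Omega$ we have $\nabla V=\nabla_z\Psi(u^*,z)$. Hence, almost everywhere there,

$$
\nabla R=-\mathcal E(u(z),z)-(Du-Du^*)^Tg. \tag{31}
$$

Choose a smooth path $z_0+b(t)$ in $\Omega$, $t\in[0,1]$, with $b(0)=0$ and an easy endpoint. Put $\chi_t(z)=\chi(z-b(t))$. If $\chi$ is supported close enough to $z_0$, then all $\chi_t$ are supported in a compact subset of $\Omega$, and (22) holds on the support of $\chi_1$.

Let $a(t)=\int\chi_tR\,dz$. By (30) and (31), for some constant $K$,

$$
a'(t)=\int\chi_t\,b'(t)^T\nabla R\,dz\ge-Ka(t)-\int\chi_t\,g^T(Du-Du^*)\,b'(t)\,dz.
$$

Multiply by $e^{Kt}$, integrate in $t$, and bound $a(1)$ by (22). With $\xi=\int_0^1e^{Kt}\chi_t\,b'(t)\,dt$, this gives

$$
\int\chi R\,dz\le\int g^T\big[(Du-Du^*)\xi+Ce^K\chi_1(u^*-u)\big]\,dz.
$$

The bracket equals $Tu$ for $v=Ce^K\chi_1u^*-Du^*\xi$ and $w=-Ce^K\chi_1$. These functions are smooth and compactly supported in $\Omega$, as required.

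**Step 2: Arbitrary small balls.** Let $\mathcal K$ be compact, and let $\chi$ be supported in a ball of radius $r$ contained in $\mathcal K$. We show that $\chi$ is $(C_{\mathcal K}\,r\int\chi)$-controlled.

By density, the ball contains a reachable state $z_0$. Contract $\chi$ towards it by setting, this time,

$$\chi_t(z)=t^{-n}\chi\big(z_0+(z-z_0)/t\big),\qquad 0<t\le1.$$

Then

$$
\frac{d}{dt}\int\chi_tR\,dz=\int\chi_t\,\frac{(z-z_0)^T}{t}\,\nabla R\,dz.
$$

On the support of $\chi_t$ we have $|z-z_0|/t\le2r$. Also $\nabla R+Du^Tg=\nabla V-\nabla_z\Psi$ is bounded almost everywhere on $\mathcal K$, uniformly in the policy. Integrating over $[t_0,1]$ gives

$$
\int\chi R\,dz\le\int\chi_{t_0}R\,dz+C_{\mathcal K}\,r\int\chi\,dz+\int g^TDu\,\xi\,dz,
$$

where $\xi=-\int_{t_0}^1t^{-1}\chi_t\,(z-z_0)\,dt$. For small $t_0>0$, the function $\chi_{t_0}$ is $0$-controlled by Step 1. This proves the claim.

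**Step 3: The whole state space.** By (3) and the inequality $\rho\le u^T\nabla\rho$,

$$
R\le2|\lambda|B+\tau\rho(u)\le CB-g^Tu.
$$

Choose a cutoff $\zeta\in C_c^\infty$ with $0\le\zeta\le1$ and $C\,\mathbb E[(1-\zeta)B]\le\delta/4$. Then

$$
\mathbb E[(1-\zeta)R]\le\delta/4+\mathbb E[g^T(\zeta-1)u].
$$

Use a finite partition of unity to split $\zeta\pi$ into nonnegative smooth functions supported in balls of radius $r$, all inside one fixed compact set. Their integrals sum to at most one. By Step 2, $\zeta\pi$ is $\delta/4$-controlled when $r$ is small. Adding the two estimates gives a deformation $T_\lambda$, with $\xi$, $v$ and $w+1$ compactly supported, such that

$$
\mathbb ER\le\delta/2+\mathbb E[g^T\,T_\lambda u]\qquad\text{for all }u\in\mathcal U. \tag{32}
$$

**Step 4: Uniformity in the multiplier.** Keep $T_\lambda$ fixed and replace $\lambda$ by $\lambda'$ in $R$ and $g$. The left side of (32) changes by at most $2|\lambda-\lambda'|\,\mathbb EB$. By the first bound in (23), the right side changes by at most $C|\lambda-\lambda'|\,\|T_\lambda\|_*$. So (32) holds on a neighborhood of $\lambda$, with $\delta$ in place of $\delta/2$.

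All multipliers $\nabla U(y(u))$ lie in one compact subset of $\mathbb R^d_+$. A finite cover of that set gives $\mathcal T$.

Finally, take $\lambda=\nabla U(y(u))$. For any measurable policy $\tilde u$, concavity of $U$ yields

$$
J(\tilde u)-J(u)\le\mathbb E\big[\Psi_\lambda(\tilde u(z),z)-\Psi_\lambda(u(z),z)\big]\le\mathbb ER.
$$

This proves (13). ∎

## Appendix D: Proof of Theorem 3

We first restate Theorem 2 in terms of the gradient $\nabla J$ in $\mathcal H$.

**Lemma 4.** *For every $\delta,M>0$ there is $C$ such that, for all $\Lambda\ge1$ and all $u\in\mathcal H$ with $\mathbb E\rho(u)\le M$,*

$$
J^*-J(u)\le\delta+C(1+\|u\|)\big(\Lambda\|\nabla J(u)\|+e^{-\Lambda/4}\big). \tag{33}
$$

*Proof.* Apply Theorem 2 with $\delta/2$. In each deformation, convolve $\xi$, $v$ and $w+1$ with a Gaussian. As the variance tends to zero, the convolutions converge in $C^1$, and uniformly with any weight $e^{C|z|}$. By Assumption 1 they converge in $\|\cdot\|_*$. By Lemma 3 we can fix a variance for which the smoothed deformations satisfy (13) with tolerance $\delta$.

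Let $(\xi,v,w)$ be one of the smoothed deformations, and let $\psi$ be a component of $\xi$, $v$ or $w+1$. Its Fourier transform has Gaussian decay, so $v\in\mathcal H$. Since $e^{|\omega|/2}\le e^{|\omega-\omega'|/2}e^{|\omega'|/2}$, Young's convolution inequality gives

$$
\|\psi u\|\le C\|u\|\int|\hat\psi(\omega)|e^{|\omega|/2}d\omega\le C\|u\|.
$$

Let $u^\Lambda$ be the part of $u$ with frequencies $|\omega|\le\Lambda$. Then $\|\partial_ju^\Lambda\|\le\Lambda\|u\|$. Hence $\phi=Du^\Lambda\xi+v+wu$ belongs to $\mathcal H$, with $\|\phi\|\le C\Lambda(1+\|u\|)$. By Fourier inversion and Cauchy–Schwarz,

$$
\sup|Tu-\phi|\le C\|u\|\Big(\int_{|\omega|>\Lambda}|\omega|^2e^{-|\omega|}d\omega\Big)^{1/2}\le Ce^{-\Lambda/4}\|u\|.
$$

Finally, $J'(u)[Tu]\le\|\nabla J(u)\|\,\|\phi\|+C\sup|Tu-\phi|$. ∎

**Step 1: Estimation errors.** Let $\mathcal A(u):\mathbb R^d\to\mathcal H$ have columns $\mathbb E[\nabla_uF_l\,\kappa(z,\cdot)]$, and let $b(u)=\mathbb E[\nabla\rho(u(z))\,\kappa(z,\cdot)]$. Then

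$$\nabla J(u)=\mathcal A(u)\nabla U(y(u))-\tau b(u).$$

By (3) and $\sup|u|\le\|u\|$, the maps $y$, $\mathcal A$ and $b$ are bounded and Lipschitz on $\mathcal H$. Hence $\nabla J$ is $L$-Lipschitz for some $L$.

Write (17) as $u_{k+1}=u_k+\gamma(\hat{\mathcal A}_k\lambda_{k+1}-\tau\hat b_k)$. Gaussian integration by parts gives

$$\mathbb E_\epsilon[k\epsilon\,F_l(u+\epsilon/k,z)]=\mathbb E_\epsilon[\nabla_uF_l(u+\epsilon/k,z)].$$

So each of $\hat y_k$, $\hat{\mathcal A}_k$ and $\hat b_k$ has conditional bias $O(1/k)$ and conditional variance $O(k^2/k^4)$. Let $\varepsilon_k$ be the sum of the norms of their three errors. Then $\mathbb E\varepsilon_k^2\le C/k^2$, so $\sum\varepsilon_k^2<\infty$ almost surely. Fix such a realization, and choose $k_0\ge2$ with $\varepsilon_k\le1$ for $k\ge k_0$.

**Step 2: Square summability.** By the minimax theorem, (15) and (16) say that

$$
\lambda_{k+1}=\arg\min_{\lambda\ge0}\Big\{\lambda^T\hat y_k+G(\lambda)+\frac\tau2|\lambda|^2+\frac{|\lambda-\lambda_k|^2}{2\eta}\Big\}.
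$$

By strong convexity, the minimizer is a $(1+\eta\tau)^{-1}$-Lipschitz function of $\lambda_k-\eta\hat y_k$. By (7), when $\hat y_k$ is replaced by $y$, the update has the fixed point $\nabla U(y)$.

Define

$$a_k=\|\nabla J(u_k)\|,\qquad s_k=\|u_{k+1}-u_k\|,\qquad d_k=|\lambda_{k+1}-\nabla U(y(u_k))|,$$

and let $e_k$ be the norm of $(u_{k+1}-u_k)/\gamma-\nabla J(u_k)$. For $k\ge k_0$,

$$
d_k\le\frac{d_{k-1}+Cs_{k-1}+\eta\varepsilon_k}{1+\eta\tau},\qquad e_k\le C(d_k+\varepsilon_k),\qquad s_k\le\gamma(a_k+e_k).
$$

The constants do not depend on $\gamma$, the initialization or the realization. Take $\ell^2$ norms over $k_0\le k\le K$, and write $O(1)$ for terms bounded in $K$. We obtain

$$\|e\|_2\le C_1\gamma\,(\|a\|_2+\|e\|_2)+O(1).$$

Set $\gamma_0=\min\{1/L,\,1/(3C_1)\}$. For $\gamma\le\gamma_0$ we have $\|e\|_2\le\frac12\|a\|_2+O(1)$, and smoothness of $J$ gives

$$
J(u_{k+1})\ge J(u_k)+\tfrac\gamma2(a_k^2-e_k^2). \tag{34}
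$$

Since $J$ is bounded above, summing (34) shows that $a$ is square summable, and hence so are $e$ and $s$. It then follows from (34) that $J(u_k)$ has a finite limit. In particular, $\mathbb E\rho(u_k)$ is bounded.

**Step 3: The limit is the global optimum.** Hardy's inequality states that $\sum_k(k^{-1}\sum_{j\le k}s_j)^2\le4\sum_ks_k^2$. It shows that $(1+\|u_k\|)/k$ is square summable. By Cauchy–Schwarz,

$$
\sum_k\frac{a_k(1+\|u_k\|)}{k}<\infty. \tag{35}
$$

Suppose that $J^*-\lim J(u_k)=3\delta>0$. Apply Lemma 4 with $\Lambda=4\log k$. Since $(1+\|u_k\|)/k\to0$, we get, for all large $k$,

$$
\delta\le C\,a_k(1+\|u_k\|)\log k.
$$

The terms in (35) are then at least $c/(k\log k)$, a contradiction. Thus $J(u_k)\to J^*$. The last claim of the theorem follows from Theorem 1 and Lemma 1. ∎

## Appendix E: Proof of Theorem 4

Let $\mathcal U_0=\{u\in\mathcal U:J(u)\ge J(u_0)\}$. Since $U$ is bounded above, $\mathbb E\rho(u)$ and $\mathbb E|u|$ are bounded on $\mathcal U_0$. Note also that $S_\theta$ maps $\mathcal U$ into itself.

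**Step 1: Smoothness, uniformly in the policy.** Fix $N$ and a closed ball $\mathcal K$ containing the supports of the units. For $|\theta|\le r$ with $r$ small, the map $z\mapsto z+A\Phi(z)$ is a diffeomorphism that equals the identity outside $\mathcal K$. Let $Z(z,\theta)$ be its inverse. For $H$ equal to $\rho$ or a component of $F$, a change of variables gives

$$
\mathbb E\big[H((S_\theta u)(z),z)\big]=\int H\big(a\,u(z)+b,\ Z\big)\,j\,\pi(z)\,dz, \tag{36}
$$

where

$$a=1+c_0+c^T\Phi(Z),\qquad b=W\Phi(Z),\qquad j=\frac{\pi(Z)\det D_zZ}{\pi(z)}.$$

The functions $a$, $b$, $j$ and $Z-z$, together with their first two derivatives in $\theta$, are bounded uniformly in $z$. For small $r$ we also have $a\ge1/2$.

Differentiating (36) in $\theta$ never differentiates $u$. Each factor $u_i(z)$ that appears is at most $C(1+|au_i+b_i|)$ in absolute value, and comes with a derivative of $H$ in its $i$th argument. By (3), the first two derivatives of the integrand are at most $CB(z)\pi(z)$ when $H$ is a component of $F$. They are at most $C(1+|u(z)|)\pi(z)$ when $H=\rho$, since the diagonal Hessian of $\rho$ decays exponentially in each coordinate.

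Since $\nabla U$ is Lipschitz, there is a constant $L$ such that, for every $u\in\mathcal U_0$, the gradient of $\theta\mapsto J(S_\theta u)$ is bounded by $L$ and is $L$-Lipschitz on $|\theta|\le r$.

Let $\mathcal G(u)$ denote this gradient at $\theta=0$. For $\gamma\le\gamma_0=\min\{r,1\}/L$,

$$
J(u_{k+1})\ge J(u_k)+\tfrac\gamma2|\mathcal G(u_k)|^2. \tag{37}
$$

By induction, all iterates remain in $\mathcal U_0$.

**Step 2: The gradient bounds the gap.** By dominated convergence,

$$\theta^T\mathcal G(u)=J'(u)[T_\theta u],\qquad T_\theta=(A\Phi,\ W\Phi,\ c_0+c^T\Phi).$$

Every function in $C_c^\infty$ is a $C^1$ limit of finite combinations of the units, with supports in a common compact set. To see this, convolve it with a normalized dilation of $\varphi$ and replace the convolution by a Riemann sum.

Apply Theorem 2 with $\delta/2$. For large $N$, each of its finitely many deformations is as close as desired in $\|\cdot\|_*$ to some $T_\theta$ with $c_0=-1$. Lemma 3 then gives

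$$
J^*-J(u)\le\delta+C|\mathcal G(u)|\qquad\text{for all }u\in\mathcal U_0. \tag{38}
$$

**Step 3: The rate.** Put $\Delta_k=J^*-J(u_k)-\delta$, which is nonincreasing by (37). While it is positive, (37) and (38) give

$$\Delta_{k+1}\le\Delta_k-\frac{\gamma\Delta_k^2}{2C^2}.$$

Hence $1/\Delta_{k+1}\ge1/\Delta_k+\gamma/(2C^2)$ whenever $\Delta_{k+1}>0$. It follows that $\Delta_k\le2C^2/(\gamma k)$, which is (20). ∎
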